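\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{The exact resolution limit of the sample frequency spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample frequency spectrum (SFS) is a standard source of information about
past population sizes. Different histories can share the same SFS, and
estimation behind a severe bottleneck converges at best logarithmically, but
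these negative results do not say what accuracy can be attained. Here, we show
that the SFS acts asymptotically as an ideal low-pass filter on the history.
For $n$ sampled individuals, $s$ independent segregating sites and a small time
$t\gtrsim1/n$ in coalescent units, we find a frequency $\Omega$ such that a
local average of an arbitrary bounded history can be estimated consistently if
and only if it contains no frequency above $\Omega$. For histories with
Lipschitz constant $L$, the minimax error is $(1+o(1))\,\pi L/(2\Omega)$, and it
is attained without likelihood maximization. With $S\approx st^2/\log n$, this
error is asymptotic to $\frac{\pi^2}{2}L\sqrt{t(t+2/n)}/\log S$ when $t\log S$
is small, and to $Lt^2/(2\pi)$ when $t\log S$ and $nt$ are large. For large
samples an elliptic integral describes the transition. Thus the logarithmic
barrier needs no bottleneck and is attained for recent times, while for older
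times it gives way to an error that no amount of data removes.
\end{abstract}

\section{Introduction}

Large sequencing studies have made it routine to draw curves of population size
against time, and such curves are read in considerable detail. Peaks and troughs
are matched to climatic or archaeological events, and there is often dispute
over whether a given trough is real
\cite{hu2023,deng2025,gutenkunst2026}. In optics, a question of this kind is
settled by comparing the feature with the resolving power of the instrument. It
would be useful to know the resolving power of genetic data.

Here, we determine it for the \emph{sample frequency spectrum} (SFS) of a single
population, the summary on which many inference methods are based
\cite{gutenkunst2009}. Two obstacles to SFS-based inference are known. Myers,
Fefferman and Patterson \cite{myers2008} exhibited distinct smooth histories
whose spectra agree for every sample size. Terhorst and Song \cite{ts2015}
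proved a minimax lower bound of order $1/\log s$, where $s$ is the number of
segregating sites, for populations with a bottleneck that deepens as $s$ grows.
They left open whether any estimator attains this rate, and whether populations
without a bottleneck can be estimated faster.

Our main result is that both obstacles are limiting cases of one sharp
threshold. At time $t$ there is a \emph{cutoff frequency} $\Omega$, which
depends on $s$ and on the number $n$ of sampled individuals. Oscillations of the
history slower than $\Omega$ can be recovered, and faster ones cannot. We
compute $\Omega$, and from it the asymptotic minimax error for Lipschitz
histories, including the constant. We also find the order of that error
uniformly in $n$, $s$ and $t\ge1/n$ up to any fixed horizon. We know of no
earlier matching upper and lower bounds for nonparametric inference from the
SFS.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} contains the
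results, and Section~\ref{sec:discuss} relates them to earlier work and to
practice. The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{ts2015}. The genealogy of $n\ge2$ individuals follows
Kingman's coalescent \cite{kingman1982}, in which each pair of lineages merges
at rate $1/\eta(t)$ at time $t$ before the present. Mutations follow the
infinite-sites model, and ancestral alleles are known.

It is convenient to index the history also by \emph{drift time}
$\tau=\int_0^t du/\eta(u)$. We write $N(\tau)=\eta(t)$, so that
$t=\int_0^\tau N$. In drift time the number of ancestors $\mathsf A_\tau$ is a
death process started at $n$, which moves from $m$ to $m-1$ at rate
$a_m=\binom m2$. For $1\le b\le n-1$, the expected number of lineages at drift
time $\tau$ with exactly $b$ sampled descendants is \cite{gt1998}
\begin{equation}\label{eq:K}
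K_b(\tau)=\E f_b(\mathsf A_\tau),\qquad
f_b(k)=k\binom{n-b-1}{k-2}\Big/\binom{n-1}{k-1},\qquad f_b(1)=0 .
\end{equation}
For a bounded measurable function $h$, define
\[
\ell_b(h)=\int_0^\infty h(\tau)K_b(\tau)\,d\tau,\qquad
c_m(h)=\int_0^\infty h(\tau)e^{-a_m\tau}\,d\tau .
\]
Then $\ell_b(N)$ is the expected length of the branches with $b$ descendants,
and $c_m(N)$ is the expected time of the first merger among $m$ lineages. For a
constant history, $\ell_b(1)=2/b$. We put $H=\sum_{b=1}^{n-1}1/b$.

A segregating site carries $b$ mutant alleles with probability
\[
\xi_b=\ell_b(N)/Z,\qquad Z=\sum_{b=1}^{n-1}\ell_b(N).
\]
The data are the empirical proportions $\hat\xi_1,\dots,\hat\xi_{n-1}$ at $s$
independent segregating sites, and an \emph{estimator} is any measurable
function of them.

Multiplying $N$ by a constant does not change the law of the data, so a class of
histories must fix the scale. For constants $M>1$ and $L>0$, we consider
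\begin{align*}
\cB&=\{N\text{ measurable}:\ 0<N\le M,\ c_2(N)=1\},\\
\cL&=\{\eta:\ 0<\eta\le M,\ \eta(0)=1,\ |\eta(u)-\eta(u')|\le L|u-u'|
\text{ for all }u,u'\}.
\end{align*}
The class $\cB$ assumes no regularity. It allows any number of epochs and
bottlenecks of any depth, and its unit of time is the mean pairwise coalescence
time. The class $\cL$ is normalized by the present size, as in \cite{ts2015}.
In drift time its Lipschitz condition reads $|N'|\le LN$.

The Fourier transform is $\cF g(y)=\int g(\tau)e^{-\ii y\tau}d\tau$. We write
$x\sim x'$ if $x/x'\to1$, and $x\asymp x'$ if $x/x'$ is bounded away from $0$
and $\infty$.

\section{Main Results}\label{sec:main}

\subsection{Orthogonal coordinates for the SFS}

The SFS is a linear function of $c_2,\dots,c_n$ \cite{pk2003}. Our starting
point is that this function is orthogonal for a weight adapted to the sampling
noise. For $2\le m\le n$, let
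\[
q_m=\frac12\sum_{i=1}^{m-1}\log\frac{n+i}{n-i},\qquad
\Gamma_m=m(m-1)(2m-1)\,e^{-2q_m}.
\]

\begin{lemma}\label{lem:orth}
There are numbers $W_{b,m}$, depending on $n$, such that
$\ell_b(h)=\sum_{m=2}^nW_{b,m}c_m(h)$ for all bounded $h$, and
\begin{equation}\label{eq:orth}
\sum_{b=1}^{n-1}\frac{b(n-b)}{n}W_{b,m}W_{b,k}=\Gamma_m\one\{m=k\},\qquad
\sum_{b=1}^{n-1}b\,W_{b,m}^2\le Cm^5e^{-2q_m},
\end{equation}
where $C$ is an absolute constant.
\end{lemma}

Informally, the data give the Laplace transform of $N$ at the points $a_m$, with
noise proportional to $e^{q_m}\sqrt{H/s}$ up to powers of $m$.

\subsection{The cutoff frequency}

At a given noise level, most of these points are redundant. Let $\Lambda$ be a
real number, which will be the logarithm of the signal-to-noise ratio, and put
$G(x,y)=\log\frac{x+y}{|x-y|}$. Call a set $A\subseteq\{2,\dots,n\}$
\emph{$\Lambda$-balanced} if
\begin{equation}\label{eq:balanced}
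\sum_{k\in A\setminus\{m\}}G(a_m,a_k)\
\begin{cases}\le\Lambda-q_m&\text{for }m\in A,\\
\ge\Lambda-q_m&\text{for }m\in\{2,\dots,n\}\setminus A.\end{cases}
\end{equation}
Such a set is found by starting from $\emptyset$ and repeatedly adding or
removing an index that violates \eqref{eq:balanced}. Each step strictly
increases $\sum_{m\in A}(\Lambda-q_m)-\sum_{\{m,k\}\subseteq A}G(a_m,a_k)$, so
the procedure stops. For any set $A$ of integers $m\ge2$, define
\[
D_A(\omega)=\sum_{m\in A}\frac{2a_m}{a_m^2+\omega^2},
\]
which decreases to $0$ as $\omega\to\infty$. The \emph{cutoff frequency}
$\Omega=\Omega(n,\Lambda,t)$ is the positive solution of
\begin{equation}\label{eq:Omega}
D_A(\Omega)=t,\qquad A\text{ a $\Lambda$-balanced set},
\end{equation}
with $\Omega=0$ if there is none. The reason for this definition is that the
all-pass filter with zeros at $\{a_m:m\in A\}$ makes a signal invisible to the
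SFS, and delays a wave of frequency $\omega$ by $D_A(\omega)$. A hidden wave can
therefore be present at time $t$ only if its delay is at most $t$.

We call a sequence of triples $(n,\Lambda,t)$ \emph{admissible} if
\[
t\to0,\qquad\Lambda\to\infty,\qquad\liminf nt>0,
\]
and we put $\kappa=\min\{\Lambda,1/t\}$. No other relation among the three
parameters is assumed.

\begin{theorem}\label{thm:cutoff}
Consider an admissible sequence with $t\Lambda\to\sigma\in[0,\infty]$ and
$nt\to\nu\in(0,\infty]$. Then $t\Omega/\kappa$ converges to a number in
$(0,\infty)$ that depends only on $(\sigma,\nu)$, and not on the choice of
balanced sets. Moreover:
\begin{enumerate}
\item[(i)] If $\sigma=0$, then
$\displaystyle\Omega\sim\frac{2\Lambda}{\pi\sqrt{t(t+2/n)}}$.
\item[(ii)] If $0<\sigma<\infty$ and $\nu=\infty$, then $\Omega\sim\zeta^2/t^2$,
where $\zeta>0$ solves
\[
\zeta=\frac{\sqrt2\,\pi}{\varpi}\int_0^{\sqrt2\,\varpi\sigma/(\pi^2\zeta)}
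\frac{dy}{\sqrt{1+y^4}},\qquad
\varpi=2\int_0^1\frac{dy}{\sqrt{1-y^4}}=2.622\ldots
\]
\item[(iii)] If $\sigma=\infty$, then $\Omega\sim\zeta^2/t^2$, where $\zeta>0$
solves
\[
\zeta=2\sqrt2\int_0^{\nu/(\sqrt2\,\zeta)}\frac{y^2\,dy}{1+y^4}.
\]
In particular, $\Omega\sim\pi^2/t^2$ if $\sigma=\nu=\infty$.
\end{enumerate}
\end{theorem}

Every admissible sequence has subsequences of this kind, so
$\Omega\asymp\kappa/t$ in all cases.

\subsection{What can be recovered from an arbitrary history}

For a real Schwartz function $\psi$, write
$\psi_{u,\omega}(\tau)=\omega\psi(\omega(\tau-u))$. The next theorem says which
local averages of the history near drift time $t$ can be learned.

\begin{theorem}\label{thm:filter}
Let $\Lambda=\frac12\log(s/H)$, and suppose that $(n,\Lambda,t)$ is admissible.
Fix a real Schwartz function $\psi$, and let
$\Theta(N)=\int_0^\infty N\psi_{t,\Omega}$. Then
\[
\inf_{\hat\Theta}\sup_{N\in\cB}\E_N|\hat\Theta-\Theta(N)|\to0
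\quad\text{if }\supp\cF\psi\subseteq[-1,1].
\]
For every other $\psi$, this risk has a positive lower limit.
\end{theorem}

\subsection{Minimax errors}

We now return to real time. Let $\cR_{\rm pt}$, $\cR_\infty$ and $\cR_1$ denote
the minimax error $\inf_{\hat\eta}\sup_{\eta\in\cL}\E_\eta(\text{loss})$ for the
respective losses
\[
|\hat\eta(t)-\eta(t)|,\qquad
\sup_{0\le u\le t}|\hat\eta(u)-\eta(u)|,\qquad
\int_0^t|\hat\eta(u)-\eta(u)|\,du .
\]
The last is the loss used in \cite{ts2015}. A history in $\cL$ changes by at
most $Lt$ before time $t$, so the effective number of sites is
\[
S=st^2/H .
\]

\begin{theorem}\label{thm:exact}
Let $\Lambda=\frac12\log S$, and suppose that $(n,\Lambda,t)$ is admissible.
Then
\[
\cR_{\rm pt}\sim\cR_\infty\sim\frac{\pi L}{2\Omega},\qquad
\cR_1\asymp\frac t\Omega .
\]
\end{theorem}

The lower bound uses two histories that converge uniformly to a constant. The
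upper bound uses a ratio of linear functions of the SFS, followed by the change
from drift time to real time. Substituting Theorem~\ref{thm:cutoff} gives the
two extreme regimes.

\begin{corollary}\label{cor:regimes}
Under the assumptions of Theorem~\ref{thm:exact},
\[
\cR_{\rm pt}\sim\cR_\infty\sim
\begin{cases}
\dfrac{\pi^2L}{2}\,\dfrac{\sqrt{t(t+2/n)}}{\log S}&\text{if }t\log S\to0,\\[3mm]
\dfrac{Lt^2}{2\pi}&\text{if }t\log S\to\infty\text{ and }nt\to\infty .
\end{cases}
\]
\end{corollary}

The order of the error can be given without any limiting assumption.

\begin{theorem}\label{thm:uniform}
Fix $T_0>0$. For all $n\ge2$, $s\ge1$ and $1/n\le t\le T_0$,
\[
\cR_{\rm pt}\asymp\cR_\infty\asymp\frac{\cR_1}{t}\asymp
t^2+\frac{t}{\log(e+S)},
\]
with constants that depend only on $L$, $M$ and $T_0$.
\end{theorem}

\section{Discussion}\label{sec:discuss}

The closest work to ours is that of Terhorst and Song \cite{ts2015}. Their lower
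bound concerns piecewise-constant histories behind a bottleneck of size
proportional to $1/\log s$. Our results answer their two questions for Lipschitz
histories. First, excluding bottlenecks does not help, since the hardest
histories are nearly constant. Second, the logarithmic rate is attained when
$t\lesssim1/\log S$, and only then. For $1/n\ll t\ll1/\log S$, the best
estimator improves on the trivial error $Lt$ by the factor $\pi^2/(2\log S)$.
For $t\gg1/\log S$, the error has reached a floor of order $t^2$.

Their bound does not involve $n$, and Corollary~\ref{cor:regimes} shows how far
this is true of the actual error. In the logarithmic regime, a finite sample
costs the factor $\sqrt{1+2/(nt)}$. Additional individuals therefore help until
$n$ is a moderate multiple of $1/t$. After that, if $s$ is fixed, they only
dilute the data through the factor $H$ in $S$.

A second line of work concerns identifiability. That the error at a fixed time
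does not tend to zero is in essence the theorem of Myers, Fefferman and
Patterson \cite{myers2008}, who also introduced the formulation in terms of
Laplace transforms and M\"untz's theorem. Their example is built from a function
that oscillates like $\cos(\pi^2/\tau)$, whose local frequency is
$\pi^2/\tau^2$. Theorems~\ref{thm:cutoff} and~\ref{thm:filter} show that this
frequency is extremal, because every slower oscillation is visible given enough
data. Bhaskar and Song \cite{bs2014} restored identifiability for piecewise
parametric families. Baharian and Gravel \cite{bg2018} bounded the differences
between the spectra of very different plausible histories, and Rosen
\emph{et al.} \cite{rosen2018} described the set of all expected spectra. Kim
\emph{et al.} \cite{kim2015} and Johndrow and Palacios \cite{jp2019} studied
testing when coalescence times are observed exactly, in which case no Laplace
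transform has to be inverted.

Several of our tools are classical. The expansion in Lemma~\ref{lem:orth} goes
back to Kimura \cite{kimura1955} and to Polanski and Kimmel \cite{pk2003}, and
its orthogonality is an instance of the spectral theory of
Bernstein--Durrmeyer operators \cite{derriennic1981}. Logarithmic resolution in
Laplace inversion was described by McWhirter and Pike \cite{mp1978}. Their
analysis of continuously sampled transforms already suggests the case
$\nu=\infty$ of Theorem~\ref{thm:cutoff}(i). Blaschke products are a standard
tool in M\"untz approximation \cite{newman1974,be1995}. Balanced sets are a
version of Fekete points. Their limit solves a constrained equilibrium problem
of the type introduced by Rakhmanov \cite{rakhmanov1996}, which Beckermann and
Gryson \cite{beckermann2010} used for rational functions on discrete sets. We
solve it by superposing equilibrium measures, as in \cite{br1999}. The constant
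$\pi/2$ is Favard's \cite{favard1937}, and the link between optimal recovery and
minimax estimation is developed in \cite{donoho1994}. What is new here is the
sharp cutoff in time and frequency under joint limits on $n$ and $s$, and the
exact errors that follow from it.

For practice, the half-period $\pi/\Omega$ can be read as the shortest
resolvable duration. Take $s=10^7$ and $n=10^3$, and accept the leading terms at
face value. Theorem~\ref{thm:filter} then gives $\pi/\Omega\approx0.7\,t$ for
$1/n\ll t\ll1$, which is about one independent value of the population size for
each doubling of drift time. Halving this duration requires squaring $s/H$. The
two extreme formulas for $\Omega$ cross at $t\log(s/H)=\pi^3\approx31$. This
suggests that, for existing data, sampling noise limits resolution well before
non-identifiability does.

Our results have limitations. The exact constants are for $t\to0$, and the error
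terms may decay slowly. At fixed $t$, and for the loss $\cR_1$, we obtain only
the order of the error. When $\sigma$ and $\nu$ are both positive and finite,
the limit of $t\Omega/\kappa$ is characterized by \eqref{eq:equil} below, but we
have no closed form. We do not treat times $t\ll1/n$. Finally, as in
\cite{ts2015}, the sites are independent and the population is unstructured.

\section{Proofs}\label{sec:proofs}

Along a sequence, the letters $C$ and $c$ denote positive constants that may
depend on $L$, $M$, the sequence and fixed auxiliary choices. They do not depend
on the position in the sequence or on the unknown history.

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Let $P_j$ be the Legendre polynomials, and put
\[
p_b(x)=\binom nbx^b(1-x)^{n-b},\qquad
\phi_m(x)=2(2m-1)P'_{m-1}(1-2x),\qquad W_{b,m}=\int_0^1p_b\phi_m .
\]
The polynomial $\phi_m$ has degree $m-2$. By Legendre's equation,
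$x(1-x)\phi_m$ is an eigenfunction of the Wright--Fisher generator
$\mathcal A=\frac12x(1-x)\frac{d^2}{dx^2}$ with eigenvalue $-a_m$, and
\[
\int_0^1x(1-x)\phi_m\phi_k\,dx=\phi_m(0)\one\{m=k\},\qquad
\phi_m(0)=m(m-1)(2m-1).
\]
Hence $p_b=\sum_{m=2}^nW_{b,m}\,x(1-x)\phi_m/\phi_m(0)$. Mark each ancestor at
drift time $\tau$ independently with probability $x$. By the duality between the
diffusion and the coalescent, exactly $b$ sampled individuals have a marked
ancestor with probability $e^{\tau\mathcal A}p_b(x)$. The derivative of this
probability at $x=0$ is $K_b(\tau)$. So
$K_b(\tau)=\sum_mW_{b,m}e^{-a_m\tau}$, which gives the expansion of $\ell_b$.

Next,
$\sum_b\frac{b(n-b)}n\int p_bf\int p_bg=\int_0^1x(1-x)\,g\,\mathcal Df$, where
\[
\mathcal Df(x)=(n-1)\sum_{b=1}^{n-1}\binom{n-2}{b-1}x^{b-1}(1-x)^{n-1-b}
\int_0^1p_bf .
\]
Thus $\mathcal D$ is symmetric for the weight $x(1-x)$. We have
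$\int p_bx^j=\frac{(b+1)\cdots(b+j)}{(n+1)\cdots(n+j+1)}$. For $j\le n-2$, it
follows that $\mathcal Dx^j$ is a polynomial of degree $j$ with leading
coefficient $\prod_{i=1}^{j+1}\frac{n-i}{n+i}$. Therefore
$\mathcal D\phi_m=e^{-2q_m}\phi_m$, which proves the identity in
\eqref{eq:orth}.

If $n\le m^2$, that identity gives $\sum_bbW_{b,m}^2\le n\Gamma_m\le
m^2\Gamma_m$. If $n>m^2$, then $q_m\le C$, and the Cauchy--Schwarz inequality
gives $W_{b,m}^2\le\frac1{n+1}\int p_b\phi_m^2$. So
$\sum_bbW_{b,m}^2\le\int_0^1\phi_m^2=4(2m-1)^2a_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
\emph{Step 1: rescaling.} Put $\omega_0=\kappa/t$ and $x_m=a_m/\omega_0$, and
define
\[
\mu_n=\frac1\kappa\sum_{m\in A}\delta_{x_m},\qquad
\rho_n=\frac1{\sqrt{\omega_0}}\sum_{m=2}^n\delta_{x_m},\qquad
\theta_n=\sqrt{\kappa t}.
\]
Then $\rho_n-\theta_n\mu_n$ is the part of $\rho_n$ carried by the indices
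outside $A$. Let $\theta=\sqrt{\min\{\sigma,1\}}$, $\lambda=\max\{\sigma,1\}$
and $x_*=\nu^2/(2\theta^2)\in(0,\infty]$. We have $\theta_n\to\theta$ and
$\Lambda/\kappa\to\lambda$, and $\rho_n$ converges vaguely on $(0,\infty)$ to
$\rho(dx)=\one\{x\le x_*\}\,dx/\sqrt{2x}$.

The number $q_m$ lies between the values of $n\int_0^y\operatorname{artanh}$ at
$y=(m-1)/n$ and $y=m/n$. So, whenever $x_m\to x\in(0,\infty)$,
\[
\frac{\Lambda-q_m}{\kappa}\to
f(x):=\lambda-\frac x\nu\sum_{j\ge0}\frac{(x/x_*)^j}{(j+1)(2j+1)} .
\]

For some $C$ and all $x>0$,
\begin{equation}\label{eq:growth}
\mu_n([x,2x])\le C(1+\sqrt x).
\end{equation}
Indeed, $G\ge\log3$ on $[x,2x]^2$, so \eqref{eq:balanced} allows at most
$1+\Lambda$ indices of $A$ with $x_m\in[x,2x]$. This suffices if
$\kappa=\Lambda$. If $\kappa=1/t$, then $\omega_0=\kappa^2$, and there are at
most $2\kappa\sqrt x$ indices with $x_m\le2x$.

Pass to a subsequence along which $\mu_n\to\mu$ vaguely. Then $\mu$ satisfies a
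bound like \eqref{eq:growth}, and $\int g\,d\mu_n\to\int g\,d\mu$ for every
continuous $g(y)=O(\min\{y,1/y\})$.

\emph{Step 2: the limit problem.} Let
$U^\mu(z)=\int\log|\frac{z+y}{z-y}|\,d\mu(y)$ be the Green potential of $\mu$ in
the right half-plane. We claim that
\begin{equation}\label{eq:equil}
\theta\mu\le\rho,\qquad U^\mu\le f\ \text{ on }\supp\mu,\qquad
U^\mu\ge f\ \text{ $(\rho-\theta\mu)$-a.e.}
\end{equation}
The first condition is clear. For the second, take $x\in\supp\mu$ and $m\in A$
with $x_m\to x$. By \eqref{eq:balanced},
$\int\min\{G(x_m,y),J\}\,d\mu_n(y)\le(\Lambda-q_m+J)/\kappa$. Take the limit,
and then let $J\to\infty$.

For the third, fix a compact interval $I\subset(0,\infty)$ and let $J\ge1$.
Integrate the second inequality of \eqref{eq:balanced} over $I$ against
$\rho_n-\theta_n\mu_n$. If $x_m\in I$ and $G(x_m,x_k)>J$, then $x_k$ lies in a
fixed compact set and $G(x_m,x_k)\le\log(C\sqrt{\omega_0}/|m-k|)$. Hence
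\[
\frac1{\sqrt{\omega_0}}\sum_{m\ne k,\ x_m\in I}\big(G(x_m,x_k)-J\big)_+\le Ce^{-J}.
\]
So replacing $G$ by $\min\{G,J\}$ changes the integral by at most $Ce^{-J}$.
Taking the limit and letting $J\to\infty$ gives
$\int_IU^\mu\,d(\rho-\theta\mu)\ge\int_If\,d(\rho-\theta\mu)$. The left side is
finite, and $I$ is arbitrary, so the claim follows. If $\lambda=\infty$, this
forces $\mu=\rho$.

\emph{Step 3: uniqueness.} Let $\lambda<\infty$, and let $\mu$ and $\mu'$ both
satisfy \eqref{eq:equil} and a bound like \eqref{eq:growth}. Write
$\mu-\mu'=\mu_+-\mu_-$ for the Jordan decomposition. We first check that
$U^{\mu'}\ge f$ holds $\mu_+$-a.e. If $\theta>0$, this is because
$\theta\mu_+\le\rho-\theta\mu'$. If $\theta=0$, the inequality holds Lebesgue
a.e. It then holds everywhere, because $U^{\mu'}(x)$, when finite, is the limit
of its averages over $[x-r,x+r]$. (Use dominated convergence: the average of
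$-\log|\cdot-y|$ over this interval is at most $-\log|x-y|+C$.)

Thus $U^\mu\le f\le U^{\mu'}$ holds $\mu_+$-a.e. Subtracting the potential of
the common part, which is finite on $\supp\mu$, gives $U^{\mu_+}\le U^{\mu_-}$
$\mu_+$-a.e. The domination principle \cite[Section II.5]{st1997} states the
following. If a compactly supported measure has finite Green energy, and its
Green potential is bounded by a nonnegative superharmonic function almost
everywhere for that measure, then the bound holds throughout the domain. The
restrictions of $\mu_+$ to compact intervals have finite energy, since
$U^\mu\le\lambda$ on $\supp\mu$. Applying the principle to them gives
$U^{\mu_+}\le U^{\mu_-}$ in the half-plane. By symmetry the two potentials are
equal, so $\mu=\mu'$. Hence the whole sequence $\mu_n$ converges, and its limit
depends only on $(\sigma,\nu)$.

\emph{Step 4: convergence of $\Omega$.} For every $w>0$,
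\begin{equation}\label{eq:dlimit}
\frac{D_A(w\omega_0)}{t}\to d_\mu(w):=\int\frac{2y}{y^2+w^2}\,d\mu(y).
\end{equation}
We claim that $d_\mu(0+)=2\int d\mu(y)/y$ is infinite. Otherwise
$\mu([x,2x])=o(x)$ as $x\to0$, so $(\rho-\theta\mu)([x,2x])\ge c\sqrt x$. Also
$\int_x^{2x}G(x',y)\,dx'\le Cx^2/y$, so
$\int_x^{2x}U^\mu\,d\rho\le Cx^{3/2}$. Then \eqref{eq:equil} gives
$\inf_{[x,2x]}f\le Cx$, which contradicts $f(0+)=\lambda\ge1$. So $d_\mu$
decreases strictly and continuously from $\infty$ to $0$. Therefore
$\Omega/\omega_0$ converges to the unique root of $d_\mu(w)=1$.

\emph{Step 5: explicit solutions.} For $r>0$, let
$e_r(dy)=\one\{y>r\}\,dy/\sqrt{y^2-r^2}$. Substituting $v=\sqrt{y^2-r^2}$ gives
$d_{e_r}(w)=\pi/\sqrt{r^2+w^2}$. Since
$\frac d{dz}\log\frac{y+z}{y-z}=\frac{2y}{y^2-z^2}$, analytic continuation and
integration give $U^{e_r}(x)=\pi\arcsin\min\{x/r,1\}$ for $x>0$. Let $e_r'$ be
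the image of $e_{1/r}$ under $y\mapsto1/y$, a map that preserves $G$. This
measure has density $r/(y\sqrt{r^2-y^2})$ on $(0,r)$, and
\[
U^{e'_r}(x)=\pi\arcsin\min\{r/x,1\},\qquad
d_{e'_r}(w)=\frac{\pi r}{w\sqrt{r^2+w^2}} .
\]

(i) Here $\theta=0$ and $f(x)=1-x/\nu$. For $\nu<\infty$, take
$\alpha=2\nu/\pi$ and $\mu=\frac1{\pi\nu}\int_0^\alpha e'_r\,dr$. Its density is
at most $2/(\pi^2y)$, and its support is $(0,\alpha]$. As
$\int_0^1\arcsin=\pi/2-1$, its potential equals $f$ on $(0,\alpha]$ and is at
least $f$ beyond $\alpha$. So \eqref{eq:equil} holds. We have
$d_\mu(w)=(\sqrt{\alpha^2+w^2}-w)/(\nu w)$, which equals $1$ at
$w=2/(\pi\sqrt{1+2/\nu})$. For $\nu=\infty$, take $\mu(dy)=2\,dy/(\pi^2y)$. Then
$U^\mu\equiv1$ on $(0,\infty)$ and $d_\mu(w)=2/(\pi w)$.

(ii) Here $f\equiv\lambda$ and $x_*=\infty$. Let $c_0=1/(\sqrt2\,\varpi)$,
define $\alpha$ by $\pi^2c_0\sqrt\alpha=\theta\lambda$, and take
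$\theta\mu=c_0\int_0^\alpha e_r\,dr/\sqrt r$. Since
$\int_0^y dr/\sqrt{r(y^2-r^2)}=\varpi/\sqrt y$, we have $\theta\mu\le\rho$, with
equality on $(0,\alpha]$. Also $U^\mu\le\lambda$, with equality on
$[\alpha,\infty)$. So \eqref{eq:equil} holds, and
\[
d_\mu(w)=\frac{2\pi c_0}{\theta\sqrt w}\int_0^{\sqrt{\alpha/w}}
\frac{dy}{\sqrt{1+y^4}} .
\]
Set $d_\mu(w)=1$, and use $\zeta=\theta\sqrt w$ and $\theta^2\lambda=\sigma$.

(iii) Here $\theta=1$ and $\mu=\rho$, so
$d_\mu(w)=\frac{2\sqrt2}{\sqrt w}\int_0^{\nu/\sqrt{2w}}\frac{y^2\,dy}{1+y^4}$.
Set $\zeta=\sqrt w$. For $\nu=\infty$ the integral is $\pi/(2\sqrt2)$.
\end{proof}

It suffices to prove Theorems~\ref{thm:filter} and~\ref{thm:exact} along
subsequences, so from now on we assume that $\sigma$ and $\nu$ exist. Replacing
$\Lambda$ by any $\Lambda'\sim\Lambda$ changes neither of them. Fix
$\gamma\in(0,1)$, and let $A'$ be $\Lambda'$-balanced. By \eqref{eq:growth},
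\eqref{eq:dlimit} and the strict monotonicity of $d_\mu$, there are constants
$\beta\in(0,\frac12)$ and $J$ such that the set
$E=\{m\in A':\omega_0/J\le a_m\le J\omega_0\}$ eventually satisfies
\begin{equation}\label{eq:gap}
|E|\le C\kappa,\qquad D_E\big((1-\gamma)\Omega\big)\ge(1+2\beta)t,\qquad
D_{A'}\big((1+\gamma)\Omega\big)\le(1-2\beta)t .
\end{equation}

For a set $A$ of integers $m\ge2$, finite or not, define the Blaschke product
and its phase by
\[
B_A(z)=\prod_{m\in A}\frac{a_m-z}{a_m+z},\qquad
B_A(\ii y)=e^{-\ii\varphi(y)},\qquad
\varphi(y)=2\sum_{m\in A}\arctan\frac y{a_m}.
\]
Note that $\varphi'=D_A$. Let $T_A$ be the unitary operator on
$L^2(\mathbb R)$ with Fourier multiplier $e^{-\ii\varphi}$. We use two standard
consequences of the Paley--Wiener theorem. First, $T_A$ preserves the space of
functions supported in any half-line $[u,\infty)$, and multiplies their Laplace
transforms by $B_A$. Second, for finite $A$, the image $T_AL^2(0,\infty)$ is the
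orthogonal complement of $\{e^{-a_m\tau}:m\in A\}$ in $L^2(0,\infty)$.

The next lemma constructs the estimators. Put $\delta=e^\Lambda\sqrt{H/s}$, so
that $\delta=1$ in Theorem~\ref{thm:filter} and $\delta=t$ in
Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:upper}
Let $E$ be as in \eqref{eq:gap}, with $\Lambda'=\Lambda-\sqrt\Lambda$. Fix
$\beta'>0$ and a real Schwartz function $\psi$ with
$\supp\cF\psi\subseteq[-1,1]$, and let $\omega\asymp\omega_0$. For
$0\le u\le D_E(\omega)-\beta't$, there are a linear function $X_{u,\omega}$ of
$\hat\xi$ and a known number
$I_{u,\omega}=\int_0^\infty\psi_{u,\omega}+O(\kappa^{-2})$ with the following
property. Suppose that $0<N\le M$, and that $h=N-1$ satisfies
$|h(\tau)|\le C\delta(1+\tau/t)$. Then, with probability $1-o(\kappa^{-2})$
uniformly in $N$,
\[
\Big|ZX_{u,\omega}-I_{u,\omega}-\int_0^\infty h\,\psi_{u,\omega}\Big|
\le C\delta\kappa^{-2}\qquad\text{for all such }u .
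\]
\end{lemma}

\begin{proof}
\emph{Approximation by exponentials.} Let $\Psi=\sum_{m\in E}w_me^{-a_m\tau}$ be
the orthogonal projection of $\psi_{u,\omega}$ onto the span of these
exponentials in $L^2(0,\infty)$. Write $\one_+$ for the indicator of
$(0,\infty)$. The orthogonal projection of $L^2(\mathbb R)$ onto
$T_EL^2(0,\infty)$ is $T_E\one_+T_E^{-1}$. So, on $(0,\infty)$,
\[
\psi_{u,\omega}-\Psi=T_E(\one_+v),\qquad
v(\tau)=\frac\omega{2\pi}\int_{-1}^1\cF\psi(y)\,
e^{\ii\{\omega y(\tau-u)+\varphi(\omega y)\}}\,dy ,
\]
where $\varphi$ is the phase of $B_E$. Since $|E|\le C\kappa$ and
$a_m\asymp\omega$ on $E$, we have $|\varphi^{(j)}|\le C_j\kappa\omega^{-j}$ for
all $j\ge1$.

For $\tau\ge0$ and $|y|\le1$, the $y$-derivative of the exponent in braces is
\[
\omega\{\tau-u+D_E(\omega y)\}\ge\omega(\tau+\beta't).
\]
Its higher derivatives are $O(\kappa)=O(\omega t)$. Three integrations by parts
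give $|v(\tau)|\le C\omega\{\omega(\tau+t)\}^{-3}$. Hence
$\|(1+\tau/t)^2\one_+v\|_2\le C\omega\kappa^{-3}\sqrt t$. Because
$|\varphi'|\le Ct$ and $|\varphi''|\le Ct^2$, Plancherel's theorem gives the
same bound for $T_E(\one_+v)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:approx}
\int_0^\infty(1+\tau/t)\,|\psi_{u,\omega}-\Psi|\,d\tau\le C\kappa^{-2}.
\end{equation}

The distance in $L^2(0,\infty)$ from $e^{-a_m\tau}$ to the span of the other
exponentials is $(2a_m)^{-1/2}|B_{E\setminus\{m\}}(a_m)|$
\cite[Section 4.2]{be1995}. Now $\|\Psi\|_2\le C\sqrt\omega$, $E\subseteq A'$
and $G\ge0$. So \eqref{eq:balanced} gives
\begin{equation}\label{eq:coef}
|w_m|/a_m\le Ce^{\Lambda'-q_m}.
\end{equation}

\emph{Estimating the coefficients.} Put
$\hat c_k=\Gamma_k^{-1}\sum_b\frac{b(n-b)}nW_{b,k}\hat\xi_b$. By
Lemma~\ref{lem:orth}, $\E Z\hat c_k=c_k(N)$. For any numbers $u_b$, we have
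$\Var(\sum u_b\hat\xi_b)\le s^{-1}\sum u_b^2\xi_b$. Moreover $Z\le2MH$ and
$Z\xi_b\le2M/b\le2Mn/\{b(n-b)\}$. So \eqref{eq:orth} gives, for any numbers
$v_k$,
\begin{equation}\label{eq:var}
\Var\Big(Z\sum_kv_k\hat c_k\Big)\le\frac{4M^2H}{s}\sum_k\frac{v_k^2}{\Gamma_k}.
\end{equation}

We average over neighboring indices to remove a power of $m$ from this variance.
Fix $m\in E$, noting that $m\to\infty$. Let $d=\lceil\Lambda\rceil$ and
$j=\lfloor m/16\rfloor$. There are weights $v_k$, $m-j\le k\le m$, such that
\[
\sum_kv_kP(k)=P(m)\ \text{ for all polynomials $P$ of degree at most $d$},
\qquad\sum_kv_k^2\le Cd^2/m .
\]
If $j<8d^2$, take $v_m=1$ and all other weights zero. Otherwise, Markov's
inequality $\max|P'|\le2d^2j^{-1}\max|P|$ on $[m-j,m]$ shows that
$|P|\ge\frac12\max|P|$ at $j/(8d^2)$ or more integers of this interval. Then
$P(m)^2\le32d^2j^{-1}\sum_kP(k)^2$, and the weights exist by duality. In both
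cases $\sum|v_k|\le Cd$.

Let $Y_m=\sum_kv_ka_k\hat c_k$. For $k\le m$ we have
$a_k^2/\Gamma_k\le me^{2q_m}$. So \eqref{eq:var} gives
$\Var(ZY_m)\le C\Lambda^2\delta^2e^{2q_m-2\Lambda}$. To bound the bias, write
$a_kc_k(N)=1+g(k)$, where
\[
g(z)=a_z\int_0^\infty h(\tau)e^{-a_z\tau}\,d\tau,\qquad a_z=z(z-1)/2 .
\]
On the disc $|z-m|\le m/4$ we have $\operatorname{Re}a_z\ge c|a_z|\ge c/t$, so
$g$ is holomorphic and $|g|\le C\delta$ there. Its Taylor polynomial of degree
$d$ at $m$ therefore has error at most $C\delta4^{-d}$ on $[m-j,m]$. The bias of
$ZY_m$ is at most $Cd\delta4^{-d}$, and we conclude that
\[
\E|ZY_m-a_mc_m(N)|\le C\Lambda\delta e^{q_m-\Lambda}.
\]

\emph{Conclusion.} Define $X_{u,\omega}=\sum_{m\in E}w_mY_m/a_m$ and
$I_{u,\omega}=\int_0^\infty\Psi$. By \eqref{eq:coef}, for all $u$,
\[
\Big|ZX_{u,\omega}-\int_0^\infty N\Psi\Big|\le C\Delta,\qquad
\Delta=\sum_{m\in E}e^{\Lambda'-q_m}|ZY_m-a_mc_m(N)| .
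\]
Since $\kappa\le\Lambda$, we have
$\E\Delta\le C\kappa\Lambda\delta e^{-\sqrt\Lambda}=o(\delta\kappa^{-4})$. Thus
$\Delta\le\delta\kappa^{-2}$ with probability $1-o(\kappa^{-2})$. Together with
\eqref{eq:approx}, this proves the lemma.
\end{proof}

For the lower bounds, define $\|h\|_*^2=\sum_bb\,\ell_b(h)^2$. Consider the
histories $N_\pm=1\pm\vep h$, where $\vep\|h\|_\infty\le\frac12$. They satisfy
$\ell_b(N_\pm)\ge1/b$, and so
\[
\sum_b\Big(\sqrt{\ell_b(N_+)}-\sqrt{\ell_b(N_-)}\Big)^2\le\vep^2\|h\|_*^2 .
\]
Normalizing these two vectors of square roots multiplies their distance by at
most $2/\sqrt H$. The squared Hellinger distance is subadditive over independent
sites. Hence the total variation distance between the two laws of the data
satisfies
\begin{equation}\label{eq:TV}
\TV^2\le4\vep^2\|h\|_*^2\,s/H .
\end{equation}
We also use the two-point bound \cite[Chapter 2]{tsybakov}. If the loss is a
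seminorm in which the two targets are at distance $\Delta$, then every estimator
has risk at least $\frac12\Delta(1-\TV)$ at one of them.

The next lemma, which is not asymptotic, constructs the hidden waves.

\begin{lemma}\label{lem:wave}
Fix $\beta\in(0,\frac12)$, an integer $p\ge1$, a real $2\pi$-periodic
trigonometric polynomial $Q$ with mean zero, and
$\chi\in C_c^\infty(-\beta,\beta)$ with $0\le\chi\le1=\chi(0)$. Let
$A\subseteq\{2,3,\dots\}$, $t>0$ and $\omega\ge1/t$ satisfy
$D_A(\omega)\le(1-2\beta)t$, and put
\[
h_0(\tau)=\chi\big((\tau-t)/t\big)\,Q\big(\omega(\tau-t)\big).
\]
There is a smooth real function $h$, vanishing on $(-\infty,\beta t]$, with the
following properties. The constants depend only on $\beta$, $p$, $Q$ and $\chi$.
\begin{enumerate}
\item[(a)] $\|h-h_0\|_\infty+\omega^{-1}\|h'-h_0'\|_\infty\le C/(\omega t)$.
\item[(b)] For $0\le j\le p$, the $j$-fold integral of $h$ from $0$ is bounded
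by $C\omega^{-j}$.
\item[(c)] $|c_m(h)|\le Ct\,|B_A(a_m)|\,e^{-\beta ta_m/2}$ for all $m\ge2$.
\item[(d)] If $t\le1$ and $|B_A(a_m)|\le\epsilon e^{q_m}$ for $2\le m\le n$,
then $\|h\|_*\le C\min\{\epsilon/t,\ \epsilon+t^p\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a)--(c) it is enough to treat $Q(x)=e^{\ii x}$. The general case follows by
applying this one at the frequencies $\omega,2\omega,\dots$, where $D_A$ is no
larger, and taking the real part of a linear combination.

Let $D=D_A(\omega)$, and put
\[
g(\tau)=e^{\ii\varphi(\omega)-\ii\omega D}h_0(\tau+D),\qquad
h=(\ii\omega)^{-p}(T_Ag)^{(p)} .
\]
The function $g$ is supported in $[\beta t,2t]$, so $h$ vanishes on
$(-\infty,\beta t]$. Its Fourier transform is
\[
\cF h(y)=(y/\omega)^p\,
e^{-\ii\{\varphi(y)-\varphi(\omega)-(y-\omega)D\}}\,\cF h_0(y).
\]
For $y\ge\omega/2$ we have $|\varphi''(y)|\le2D_A(y)/y\le16t/\omega$. Put
$z=t(y-\omega)$. If $|y-\omega|\le\omega/2$, the exponential factor is within
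$8z^2/(\omega t)$ of $1$ by Taylor's theorem. Otherwise the same bound holds
because $2\le8z^2/(\omega t)^2$. Hence
\[
|\cF h(y)-\cF h_0(y)|\le\frac{C(1+|z|)^{p+2}}{\omega t}\,|\cF h_0(y)|,\qquad
|\cF h_0(y)|\,dy=|\cF\chi(z)|\,dz .
\]
Fourier inversion gives (a). It also gives (b), since the $j$-fold integral is
$(\ii\omega)^{-p}(T_Ag)^{(p-j)}$. For $a>0$, the Laplace transform of $h$ at $a$
has modulus at most $(a/\omega)^p|B_A(a)|\cdot2te^{-\beta ta}$. As
$a/\omega\le at$, this gives (c).

For (d), the triangle inequality, \eqref{eq:orth} and (c) yield
\[
\|h\|_*\le C\epsilon t\sum_mm^{5/2}e^{-\beta ta_m/2}\le C\epsilon/t .
\]
For the other bound we split the sum defining $\|h\|_*^2$. By \eqref{eq:orth},
\[
\sum_{b\le n/2}b\,\ell_b(h)^2\le2\sum_m\Gamma_mc_m(h)^2
\le C\epsilon^2t^2\sum_mm^3e^{-\beta ta_m}\le C\epsilon^2 .
\]
For $b>n/2$, formula \eqref{eq:K} gives $f_b(k)\le k(k-1)2^{2-k}/(n-1)$. The
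generator of the death process is $\mathcal Gf(k)=a_k\{f(k-1)-f(k)\}$, so
$|\mathcal G^pf_b|\le C/n$ and $\mathcal G^pf_b(1)=0$. Therefore
\[
\int_0^\infty|K_b^{(p)}|\le\frac Cn\int_0^\infty
\mathbb P(\mathsf A_\tau\ge2)\,d\tau\le\frac{2C}n .
\]
Integrating by parts $p$ times and using (b) gives
$|\ell_b(h)|\le C\omega^{-p}/n\le Ct^p/n$. Thus
$\sum_{b>n/2}b\,\ell_b(h)^2\le Ct^{2p}$.
\end{proof}

We apply this lemma as follows. Fix $y>1$, and let $\omega=y\Omega$. After
passing to a subsequence, one of two cases holds.
\begin{itemize}
\item If $\log(1/t)=o(\Lambda)$, take $\Lambda'=\Lambda+\log(1/t)$ and $p=1$.
\item Otherwise $\Lambda\le p\log(1/t)$ for a fixed integer $p$, and we take
$\Lambda'=\Lambda$.
\end{itemize}
Let $A$ be $\Lambda'$-balanced. By \eqref{eq:gap}, Lemma~\ref{lem:wave} applies
for some $\beta$. By \eqref{eq:balanced}, $|B_A(a_m)|\le e^{q_m-\Lambda'}$ for
all $2\le m\le n$. In both cases, part (d) gives $\|h\|_*\le Ce^{-\Lambda}$.
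Then \eqref{eq:TV} shows that the histories $1\pm\vep h$ satisfy
\begin{equation}\label{eq:hidden}
\TV\le C\vep/\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Suppose that $\supp\cF\psi\subseteq[-1,1]$. Fix $\gamma\in(0,1)$, and let
$\omega=(1-\gamma)\Omega$. By \eqref{eq:gap}, Lemma~\ref{lem:upper} applies at
$u=t$. It shows that $ZX_{t,\omega}-\int_0^\infty N\psi_{t,\omega}\to0$ in
probability, uniformly over $\cB$. By \eqref{eq:var}, $Z\hat c_2\to c_2(N)=1$ in
the same sense. So $X_{t,\omega}/\hat c_2$, truncated at $\pm M\|\psi\|_1$,
estimates $\Theta(N)$ with risk at most
\[
M\big\|(1-\gamma)\psi\big((1-\gamma)\,\cdot\,\big)-\psi\big\|_1+o(1).
\]
Now let $\gamma\to0$.

Otherwise, since $\psi$ is real, $\cF\psi(y)\ne0$ for some $y>1$. Choose
$Q(x)=\cos(x+x_0)$, with $x_0$ such that $\int Q(yx)\psi(x)\,dx=|\cF\psi(y)|$.
Let $h$ be the wave constructed above at frequency $y\Omega$. Since
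$\Omega t\to\infty$, Lemma~\ref{lem:wave}(a) and dominated convergence give
$\int h\psi_{t,\Omega}\to|\cF\psi(y)|$. Part (c) gives $c_2(h)\to0$. For a small
fixed $\vep$, the histories $(1\pm\vep h)/(1\pm\vep c_2(h))$ lie in $\cB$, and
$\TV\le\frac12$ by \eqref{eq:hidden}. Their values of $\Theta$ differ by
$2\vep|\cF\psi(y)|+o(1)$. The two-point bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix a small $\gamma>0$.

\emph{Lower bound.} Let $Q$ be a Fej\'er mean of the $2\pi$-periodic function
that equals $\pi/2-|x|$ on $[-\pi,\pi]$. It has mean zero and $|Q'|\le1$, and we
take its order so large that $Q(0)\ge\pi/2-\gamma$. Let $h$ be the wave
constructed above at frequency $\omega=(1+\gamma)\Omega$, and put
$\vep=(1-\gamma)L/\omega$.

By Lemma~\ref{lem:wave}(a), $N_\pm=1\pm\vep h$ tends uniformly to $1$, and
$|N_\pm'|\le(1-\gamma+o(1))L$. So eventually $|N'_\pm|\le LN_\pm$, and the
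corresponding real-time histories $\eta_\pm$ lie in $\cL$. By
Lemma~\ref{lem:wave}(b), for every $u\ge0$,
\begin{equation}\label{eq:clock}
|\eta_\pm(u)-N_\pm(u)|
=\Big|\eta_\pm(u)-\eta_\pm\Big(u\pm\vep\int_0^uh\Big)\Big|\le CL\vep/\omega .
\end{equation}
Consequently $|\eta_+(t)-\eta_-(t)|\ge2\vep(\pi/2-\gamma-o(1))$ and
$\int_0^t|\eta_+-\eta_-|\ge c\vep t$. By \eqref{eq:hidden},
$\TV\le C\vep/t\le C/\kappa\to0$. The two-point bound gives
$\cR_1\ge ct/\Omega$ and
\[
\liminf\Omega\cR_{\rm pt}\ge\frac{1-\gamma}{1+\gamma}\,L\Big(\frac\pi2-\gamma\Big).
\]

\emph{The kernel.} We use the classical best $L^1$ approximation of a step by a
band-limited function \cite{vaaler1985}. There is an entire function $F$ of
exponential type $1$ such that $\int|\one_+-F|=\pi/2$ and
\[
\cF(F')(y)=\tfrac{\pi y}2\cot\tfrac{\pi y}2\ \one\{|y|\le1\}.
\]
Let $\varrho$ be a smooth probability density supported in $[1-\gamma,1]$. Put
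$F_\gamma(x)=\int F(rx)\varrho(r)\,dr$ and $\psi=F_\gamma'$. Then
$\cF\psi(y)=\int\cF(F')(y/r)\varrho(r)\,dr$ is smooth, even and supported in
$[-1,1]$. So $\psi$ is an even Schwartz function with integral $1$, and
$\int|\one_+-F_\gamma|\le\pi/\{2(1-\gamma)\}$.

For $\eta\in\cL$, extend $h=N-1$ by zero to $\tau<0$. Then $|h'|\le LM$
everywhere, so $|h(\tau)|\le LM\tau$ for $\tau\geq 0$, and $|h'|\le L(1+3LMt)$
on $(-\infty,3t]$. Integration by parts gives
\[
h(u)-\int h\psi_{u,\omega}
=\int h'(\tau)\,(\one_+-F_\gamma)\big(\omega(u-\tau)\big)\,d\tau .
\]
Hence, if $\omega t\to\infty$, then uniformly for $0\le u\le2t$,
\begin{equation}\label{eq:favard}
\Big|h(u)-\int h\psi_{u,\omega}\Big|\le\frac{\pi L(1+o(1))}{2(1-\gamma)\omega}.
\end{equation}

\emph{Upper bound.} Let $\omega=(1-\gamma)\Omega$ and
$\omega'=\omega\|\psi\|_1/\gamma$. By \eqref{eq:gap},
$D_E(\omega)\ge(1+2\beta)t$ and
$D_E(\omega')\ge(\omega/\omega')^2D_E(\omega)\ge ct$. So
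Lemma~\ref{lem:upper} applies to $(u,\omega)$ for $0\le u\le(1+\beta)t$, and to
$(0,\omega')$. Define
\[
\hat Z=I_{0,\omega'}/X_{0,\omega'},\qquad
\hat N(u)=1+\hat ZX_{u,\omega}-I_{u,\omega},
\]
with $\hat Z=0$ if $X_{0,\omega'}=0$. Work on the event on which both
conclusions of the lemma hold. Their error terms are
$O(t\kappa^{-2})=o(1/\Omega)$.

We have $h(0)=0$ and $I_{0,\omega'}\to\frac12$. So \eqref{eq:favard} at
$(0,\omega')$ gives
\[
|\hat Z/Z-1|\le\frac{\pi L(1+o(1))}{(1-\gamma)\omega'} .
\]
Also $|ZX_{u,\omega}|\le\|\psi\|_1+o(1)$, and
\[
\hat N(u)-N(u)=(\hat Z/Z-1)ZX_{u,\omega}
+\Big(\int h\psi_{u,\omega}-h(u)\Big)+o(1/\Omega).
\]
Using \eqref{eq:favard} again, we obtain
\[
\sup_{0\le u\le(1+\beta)t}|\hat N(u)-N(u)|
\le\frac{(1+2\gamma+o(1))\,\pi L}{2(1-\gamma)^2\,\Omega}.
\]

Truncate $\hat N$ to $[1-2LMt,1+2LMt]$, an interval that contains the true
values. The error does not increase, and it is now always at most $4LMt$. The
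exceptional event therefore contributes $o(t\kappa^{-2})$ to the risk.

Finally, put $\hat t(u)=\int_0^u\hat N$ and $\hat\eta(\hat t(u))=\hat N(u)$. For
small $t$, this defines $\hat\eta$ on all of $[0,t]$. Since
$N(u)=\eta(\int_0^uN)$ and $\eta$ is Lipschitz,
\[
\sup_{[0,t]}|\hat\eta-\eta|\le(1+2Lt)\sup_{[0,(1+\beta)t]}|\hat N-N| .
\]
Let $\gamma\to0$ in both bounds, and use $\cR_{\rm pt}\le\cR_\infty$ and
$\cR_1\le t\cR_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Pass to subsequences along which $nt$ converges in $(0,\infty]$, and insert
parts (i) and (iii) of Theorem~\ref{thm:cutoff} into Theorem~\ref{thm:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
If the theorem fails, there is a sequence of triples $(n,s,t)$ along which the
ratio of one of the three quantities to the claimed rate tends to $0$ or
$\infty$. After passing to a subsequence, one of the following holds:
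\[
\text{(1) }t\to0\text{ and }S\to\infty;\qquad
\text{(2) }t\ge t_0>0;\qquad
\text{(3) }t\to0\text{ and }S\le S_0<\infty .
\]
In case (1), Theorems~\ref{thm:cutoff} and~\ref{thm:exact} show that all three
quantities have order $t/\kappa\asymp t^2+t/\log S$, a contradiction.

In cases (2) and (3), the claimed rate has order $t$, and the estimator
$\hat\eta\equiv1$ has error at most $Lt$. For the lower bound, apply
Lemma~\ref{lem:wave} with $\beta=\frac14$, $p=1$, $Q=\cos$ and $\omega=J/t$,
where $J$ is a large constant.
\begin{itemize}
\item In case (2), take $A=\{2,3,\dots\}$. Then
$D_A(\omega)\le D_A(J/T_0)\le t_0/2$ for large $J$. Part (c) gives $c_m(h)=0$
for all $m$, so $\|h\|_*=0$.
\item In case (3), take $A=\emptyset$. Part (d) with $\epsilon=1$ gives
$\|h\|_*\le C$.
\end{itemize}
Put $\vep=c_1/\omega$, where $c_1$ is a small constant. By part (a), the
histories $1\pm\vep h$ correspond to elements $\eta_\pm$ of $\cL$. By
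\eqref{eq:TV}, $\TV=0$ in case (2), and $\TV^2\le Cc_1^2S_0\le\frac14$ in
case (3). If $J$ is large enough, part (a) and \eqref{eq:clock} give
$|\eta_+(t)-\eta_-(t)|\ge\vep$ and $\int_0^t|\eta_+-\eta_-|\ge c\vep t$. Since
$\vep\asymp t$, the two-point bound shows that all three quantities are at least
$ct$. This is again a contradiction.
\end{proof}

\end{document}
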